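\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Remark}

\begin{document}

\title[Expected Characteristic Polynomials and Functional Averages]
{Expected Characteristic Polynomials and Functional Averages over Complex Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let ${\bf H}$ be an $N\times n$ matrix with independent standard complex Gaussian entries and let ${\bf A}$ be any $N\times N$ Hermitian matrix. We prove that the zeros of the expected characteristic polynomial of ${\bf H^*AH}$ interlace with the quantiles of its mean eigenvalue distribution: for every real $x$, the expected number of eigenvalues above $x$ differs from the number of zeros above $x$ by less than one. We also prove that this expected number differs from its Marchenko--Pastur approximation by less than $1/8$, a constant that cannot be replaced by $1/10$. Nothing is assumed about $N$, $n$ or the spectrum of ${\bf A}$. Hence the large system formula for $\E[\Tr f({\bf H^*AH})]$ is correct, at every size, to within one eighth of the total variation of $f$. Both bounds also hold for the compression of a Hermitian matrix to a uniformly random complex subspace, and for its sum with a white complex Wishart matrix or a GUE matrix.
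\end{abstract}

\maketitle

\section{Introduction}

\noindent Many questions in multivariate statistics and in wireless communications ask for the average of a sum over the eigenvalues of a random matrix. Take a channel with $n$ transmitting and $N$ receiving antennas,
$$
{\bf y}={\bf A}^{1/2}{\bf Hu}+{\bf n},
$$
where ${\bf H}$ has independent standard complex Gaussian entries and ${\bf A}\geq0$ describes the correlation and the signal to noise ratio. Its mutual information, its minimum mean square error (MMSE) and its number of usable eigenmodes all have the form
\begin{equation}\label{avg}
\E\big[\Tr f({\bf H^*AH})\big].
\end{equation}
These averages are determined by the mean counting function
$$
M(x)=\E\,\#\{\text{eigenvalues larger than }x\}.
$$

\vspace{0.1cm}
\noindent Tucci and Vega \cite{TV} computed (\ref{avg}) exactly for $N=n$, using Schur polynomials of hook shape, in order to avoid asymptotics. Their answer is a sum of ratios of determinants, with large cancellations. Two simpler objects are commonly used in its place. The first is the Marchenko--Pastur law $\mu$ associated with ${\bf A}$ \cite{MP,SB}. The second is the expected characteristic polynomial $p(x)=\E\det(x-{\bf H^*AH})$, which has real zeros and is the basic object of the finite free probability of Marcus, Spielman and Srivastava \cite{MSS,Marcus}. They give two more counting functions,
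$$
F(x)=n\,\mu\big((x,\infty)\big),\qquad Z(x)=\#\{\text{zeros of $p$ larger than }x\}.
$$
We ask how much $F$ and $Z$ say about $M$ for a given matrix of a given size.

\vspace{0.1cm}
\noindent The earlier comparisons that we know are asymptotic. For ${\bf A}={\bf I}$, G\"otze and Tikhomirov \cite{GT1,GT2} proved that $M-F$ stays bounded as the dimensions grow in proportion. For general covariances, the local laws of Knowles and Yin \cite{KY} count eigenvalues to within $n^{\epsilon}$ under regularity conditions on $\mu$. Chouard \cite{Ch} obtained a slower polynomial rate under bounds on the covariance and its inverse. Hardy \cite{Hardy} showed, for a large class of determinantal ensembles, that the zeros of $p$ and the eigenvalues have the same limiting distribution. For the zeros of high derivatives of a polynomial the limit is a free convolution power \cite{HK}.

\vspace{0.1cm}
\noindent Our main result, Theorem \ref{main}, is that for all $N$, $n$, all Hermitian ${\bf A}$ and all real $x$,
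\begin{equation}\label{intro}
|M(x)-Z(x)|<1\qquad\text{and}\qquad |M(x)-F(x)|<\tfrac18 .
\end{equation}
The first inequality is a separation theorem, of the same form as the Chebyshev--Markov--Stieltjes inequalities for Gaussian quadrature \cite[\S3.41]{Sz}. If $M$ is continuous and $x_1\geq\dots\geq x_n$ are the zeros of $p$, it gives
$$
k-1<M(x_k)<k\qquad(k=1,\dots,n).
$$
Thus, when the line is cut into $n$ intervals that each contain one eigenvalue on average, each interval contains exactly one zero of $p$. A bound with an unspecified constant cannot give this. The theorem also covers random compressions, where $p$ is a repeated derivative of an arbitrary polynomial with real zeros, and the deformed GUE, where $p$ is the backward heat flow of such a polynomial.

\vspace{0.1cm}
\noindent Section \ref{sec_prelim} contains the facts we need on hook Schur polynomials, limit laws and conformal maps. Section \ref{sec_main} contains the theorem, its proof and its consequences for (\ref{avg}). We write $M$ as a double contour integral and move the contours through a saddle point. This step is standard; see \cite{OR} and, for compressions, \cite{Met}. The new step is to make no expansion at the saddle. We show that $M-F$ is exactly a value of the Grunsky form of a plane domain, and that this domain always contains the domain of a $2\times2$ problem. Monotonicity of the form then reduces the estimate to a $2\times2$ computation.

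\section{Schur Polynomials and Conformal Maps Preliminaries}\label{sec_prelim}

\noindent Let ${\bf A}$ be Hermitian, with eigenvalues $a_i$, characteristic polynomial $\chi$ and empirical eigenvalue distribution $\mu_{\bf A}$. We write $\partial=d/dx$, $\kappa_m$ for free cumulants and $\boxplus$ for free convolution \cite{NS}. We consider four $n\times n$ random matrices ${\bf W}$. Each comes with its polynomial $p(x)=\E\det(x-{\bf W})$ and a probability measure $\mu$.

\begin{itemize}
\item[(a)] ${\bf W}={\bf H^*AH}$, where ${\bf H}$ is an $N\times n$ standard complex Gaussian matrix. Here $p=\prod_i(1-a_i\partial)\,x^n$ and $\kappa_m(\mu)=n^{m-1}\Tr({\bf A}^m)$. Equivalently, the Cauchy transform $G$ of $\mu$ satisfies
\begin{equation}\label{mp}
z=\frac1{G(z)}+\sum_{i=1}^N\frac{a_i}{1-na_iG(z)} .
\end{equation}
\item[(b)] ${\bf W}={\bf V^*AV}$, where ${\bf V}$ consists of $n$ columns of an $N\times N$ Haar unitary matrix. Here $p=\frac{n!}{N!}\,\partial^{N-n}\chi$ and $\kappa_m(\mu)=(n/N)^{m-1}\kappa_m(\mu_{\bf A})$.
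\item[(c)] ${\bf W}={\bf A}+\rho\,{\bf HH^*}$, where $\rho>0$ and ${\bf H}$ is an $n\times r$ standard complex Gaussian matrix. Here $p=(1-\rho\partial)^r\chi$ and $\kappa_m(\mu)=\kappa_m(\mu_{\bf A})+r\rho^mn^{m-1}$.
\item[(d)] ${\bf W}={\bf A}+{\bf G}$, where ${\bf G}$ is a GUE matrix with entries of variance one. Here $p=e^{-\partial^2/2}\chi$, and $\mu$ is the free convolution of $\mu_{\bf A}$ with the centered semicircle law of variance $n$.
\end{itemize}

\noindent The functions $M$, $Z$ and $F$ are defined as in the Introduction, counting multiplicities. In each case $\mu$ is the large system limit \cite{SB,NS}. That is, if we replace ${\bf A}$ by ${\bf A}\otimes{\bf I}_\ell$, multiply all dimensions by $\ell$ and divide the Gaussian variances by $\ell$, then the mean empirical eigenvalue distribution tends to $\mu$ as $\ell\to\infty$.

\vspace{0.1cm}
\noindent All four cases will be deduced from the following one, which we call the \emph{generic compression}: case (b), with $1\leq n<N$ and with the $a_i$ distinct and nonzero. Let $e_l$ and $h_l$ be the elementary and complete symmetric polynomials in the $a_i$, and put
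$$
R(w)=\frac{\chi(w)}{w^{N-n}}=\sum_{l=0}^N(-1)^le_lw^{n-l},\qquad R_+(w)=\sum_{l=0}^{n}(-1)^le_lw^{n-l}.
$$
The constant term of $R$ is a positive multiple of $p(0)$. On the upper half plane $\C^+$ we have $R=e^S$, where
$$
S(w)=\sum_{i=1}^N\log(w-a_i)-(N-n)\log w
$$
and all arguments are taken in $(0,\pi)$. The first lemma is the hook computation of \cite{TV}, carried out for Haar measure as in \cite{MTS}.

\begin{lemma}\label{hook}
For a generic compression,
$$
M(0)=\sum_{a_i>0}\operatorname*{Res}_{w=a_i}\frac{R_+'(w)}{R(w)},
$$
and $M$ is continuous on $\R$.
\end{lemma}

\begin{proof}
We use three facts from \cite{Mac}. For $m\geq1$, the trace of the $m$-th power is $\sum_b(-1)^bs_{(m-b,1^b)}$. Next,
$$
(-1)^bs_{(m-b,1^b)}({\bf A})=\sum_{l=0}^b(-1)^le_lh_{m-l},
$$
and the right side vanishes when $b\geq m\geq1$. Finally,
$$
\E\,s_\lambda({\bf V^*AV})=s_\lambda({\bf A})\,\frac{s_\lambda({\bf I}_n)}{s_\lambda({\bf I}_N)}.
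$$
For $\lambda=(m-b,1^b)$ with $b<n$, the last ratio is $\prod_{c=0}^{m-1}\frac{n-b+c}{N-b+c}$. This is the $m$-th moment of a Beta$(n-b,N-n)$ variable $B_b$. Since $h_q=\sum_ia_i^{q+N-1}/\chi'(a_i)$ for $q>-N$, we obtain
$$
\E\,\Tr f({\bf W})=\sum_{b=0}^{n-1}\sum_{i=1}^N\Big(\sum_{l=0}^b(-1)^le_l\frac{a_i^{N-1-l}}{\chi'(a_i)}\Big)\,\E f(a_iB_b)
$$
for $f(x)=x^m$. For $m=0$ both sides equal $n$. Both sides are integrals against compactly supported signed measures, so these measures coincide. In particular they have no atoms. For the indicator of $(0,\infty)$ the right side is
$$
\sum_{a_i>0}\sum_{l=0}^{n-1}(n-l)(-1)^le_l\frac{a_i^{N-1-l}}{\chi'(a_i)}=\sum_{a_i>0}\frac{R_+'(a_i)}{R'(a_i)}.
$$
\end{proof}

\begin{lemma}\label{free}
For a generic compression $F$ is continuous on $\R$. If $F(0)\notin\Z$, then $S$ has a critical point $w_c\in\C^+$ with $\im S(w_c)=\pi F(0)$.
\end{lemma}

\begin{proof}
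The measure $\mu$ is the dilation by $n/N$ of $\mu_{\bf A}^{\boxplus N/n}$. By \cite{BB}, it has an atom only if $\mu_{\bf A}$ has an atom of mass larger than $1-n/N$, which is not the case here. Also by \cite{BB}, there is a holomorphic $\omega:\C^+\to\C^+$ with
$$
\sum_i\frac1{\omega(z)-a_i}=\frac{N-n}{\omega(z)-z}=n\int\frac{d\mu(t)}{z-t}.
$$
In particular $\omega(z)-z\in\C^+$. The functions
$$
\sum_i\log(\omega(z)-a_i)-(N-n)\log(\omega(z)-z)\qquad\text{and}\qquad n\int\log(z-t)\,d\mu(t)
$$
have the same derivative, and their imaginary parts both tend to $n\pi/2$ as $z\to i\infty$. So their imaginary parts are equal. Let $z\to0$. Along a subsequence, $\omega(z)$ tends to a root $w_c$ of $w\chi'(w)=(N-n)\chi(w)$. This root is neither $0$ nor one of the $a_i$. Hence $\im S(w_c)=\pi F(0)$, and $F(0)$ would be an integer if $w_c$ were real.
\end{proof}

\noindent We now turn to conformal maps. Let $\Omega\neq\C$ be a simply connected domain and let $\psi$ map it conformally onto $\C^+$. The kernels
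$$
L_\Omega(s,t)=\frac{\psi'(s)\psi'(t)}{(\psi(s)-\psi(t))^2}-\frac1{(s-t)^2},\qquad
K_\Omega(s,t)=-\frac{\psi'(s)\overline{\psi'(t)}}{\big(\psi(s)-\overline{\psi(t)}\big)^2}
$$
are smooth on $\Omega\times\Omega$ and do not depend on the choice of $\psi$. For complex measures $\sigma,\tau$ we define the symmetric real bilinear form
$$
\En_\Omega(\sigma,\tau)=\re\iint L_\Omega(s,t)\,d\sigma(s)\,d\tau(t)+\re\iint K_\Omega(s,t)\,d\sigma(s)\,d\bar\tau(t),
$$
and we write $\En_\Omega(\sigma)=\En_\Omega(\sigma,\sigma)$. The next statement is classical. It is a form of the inequalities of Grunsky \cite{Gr}, Bergman and Schiffer \cite{BS} and Nehari \cite{Ne}.

\begin{theorem}\label{grunsky}
If $D\subset\Omega\neq\C$ are simply connected domains and $\sigma$ has compact support in $D$, then
$$
0\leq\En_\Omega(\sigma)\leq\En_D(\sigma).
$$
\end{theorem}

\begin{proof}
The Green function of $\Omega$ is
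$$
g_\Omega(s,t)=\log|\psi(s)-\overline{\psi(t)}|-\log|\psi(s)-\psi(t)|.
$$
The Green energy of a smooth real density $\eta$ is the supremum of $2\int u\eta-\frac1{2\pi}\int|\nabla u|^2$ over real $u\in C_c^\infty(\Omega)$, so it increases with the domain. Thus the smooth kernel $g_\Omega-g_D$ is positive semidefinite on $D$. Applying the functional $u\mapsto2\re\int\partial_su\,d\sigma$ in each variable gives $\En_D(\sigma)-\En_\Omega(\sigma)\geq0$. For a disc of radius tending to infinity the form tends to zero. This proves $\En_\Omega\geq0$ for bounded $\Omega$, and the general case follows by exhaustion.
\end{proof}

\noindent Multiplying $\sigma$ by constants of modulus one and polarizing, we get
\begin{equation}\label{growth}
|L_\Omega(s,t)|,\ |K_\Omega(s,t)|\leq\sqrt{K_\Omega(s,s)K_\Omega(t,t)}\leq\frac1{\operatorname{dist}(s,\partial\Omega)\operatorname{dist}(t,\partial\Omega)},
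\end{equation}
where the last step is the Schwarz lemma.

\section{Eigenvalue Counts over Gaussian Ensembles}\label{sec_main}

\begin{theorem}\label{main}
In each of the cases (a)--(d), for all dimensions and every Hermitian ${\bf A}$,
\begin{equation}\label{mainineq}
\sup_{x\in\R}|M(x)-Z(x)|\leq1-\frac1{150},\qquad\sup_{x\in\R}|M(x)-F(x)|\leq0.124<\frac18 .
\end{equation}
In particular, if $M$ is continuous, then the $k$-th largest zero $x_k$ of $p$ satisfies $k-1<M(x_k)<k$.
\end{theorem}

\noindent The proof rests on Propositions \ref{count} and \ref{sign}. In these and in the two lemmas before them, we consider a generic compression with $F(0)\notin\Z$. We write
$$
F(0)=j+\frac\theta\pi,\qquad j\in\Z,\quad0<\theta<\pi,
$$
and we set
$$
Q(w)=\frac{(-1)^jR(w)}{|R(w_c)|}=e^{i\theta+S(w)-S(w_c)},\qquad
D=\{s\in\C:-\theta<\im s^2<\pi-\theta\}.
$$
The domain $D$ is a star shaped neighborhood of the two coordinate axes.

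Comparing residues and values at infinity gives
\begin{equation}\label{factor}
S'(w)=\frac{(w-w_c)(w-\bar w_c)}{w^2}\,T(w),\qquad T(w)=\sum_{i=1}^N\frac{a_i^2}{|a_i-w_c|^2}\,\frac1{w-a_i}.
\end{equation}
Since $\im T<0$ on $\C^+$, the point $w_c$ is the only zero of $S'$ in $\C^+$, and it is simple.

\begin{lemma}\label{geometry}
There is a univalent function $\varphi$ on $\C^+$ with $\varphi^2=S-S(w_c)$, whose image $\Omega$ contains $D$. Its inverse $\psi$ maps the real axis to an arc $\Gamma$ from $0$ to $\infty$. It maps the imaginary axis, oriented upwards, to an arc $\gamma$ from a positive eigenvalue $a_+$ to a negative eigenvalue $a_-$ of ${\bf A}$.
\end{lemma}

\begin{proof}
At real points other than $0$ and the $a_i$, the function $\im S$ takes values in $\pi\Z$. At each $a_i$ we have $\re S\to-\infty$, and at the two poles $0,\infty$ of $R$ we have $\re S\to+\infty$. Near each of these points $S$ is, up to an additive constant, a real multiple of the logarithm of a real local coordinate. So at most one level curve $\im S=c$ ends there, and the values of $c$ that occur fill an open interval with endpoints in $\pi\Z$.

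For $c\notin\pi\Z$, the part of $\{\im S=c\}$ on which $|\re S|$ is at most a given constant is compact in $\C^+$. Hence a level curve at such a height that avoids $w_c$ runs from an eigenvalue to a pole, and $S$ maps it bijectively onto $\R+ic$. Four level curves leave $w_c$. The two on which $\re S$ increases end at different poles, and they form $\Gamma$. The other two stay on opposite sides of $\Gamma$, so they end at eigenvalues of opposite signs. They form $\gamma$.

Call $w$ ordinary if $\im S(w)\notin\pi\Z\cup\{\pi F(0)\}$. An ordinary point is determined by $S(w)$ and by the pole at which its level curve ends. By the open mapping theorem, the value $S(w_c)$ is therefore taken only at $w_c$. So $S-S(w_c)$ has a holomorphic square root $\varphi$. We choose it positive on the half of $\Gamma$ that ends at $\infty$, and then it is negative on the other half. Thus $\re\varphi>0$ near $\infty$ and $\re\varphi<0$ near $0$.

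Along the level curve of an ordinary point $\re\varphi$ does not vanish, so its sign identifies the pole. Hence an ordinary point is determined by $\varphi(w)$, and $\varphi$ is injective by the open mapping theorem. Finally, both poles receive the level $\pi F(0)$, so both receive every level in $(j\pi,(j+1)\pi)$. This gives $D\subset\Omega$.
\end{proof}

\noindent In the new coordinate $Q(\psi(s))=e^{i\theta+s^2}$. The differentials $Q(\psi(t))\,dt$ on the imaginary axis and $ds/Q(\psi(s))$ on the real axis define the measures
$$
d\alpha(iu)=ie^{i\theta}e^{-u^2}du,\qquad d\beta(s)=e^{-i\theta}e^{-s^2}ds\qquad(u,s\in\R).
$$
They depend only on $\theta$. On the axes $\operatorname{dist}(s,\partial D)^{-1}=O(1+|s|)$. By (\ref{growth}), the integrals defining $\En_\Omega$ and $\En_D$ converge absolutely for these measures, and Theorem \ref{grunsky} applies to $\alpha\pm\beta$.

\begin{lemma}\label{exact}
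$M(0)-F(0)=\dfrac1{2\pi^2}\,\En_\Omega(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $Q_+$ be the polynomial part of $Q$. By Lemma \ref{hook}, $2\pi iM(0)$ is the integral of $Q_+'/Q$ around the region to the right of $\Gamma\cup\bar\Gamma$, closed by a large circular arc. At infinity $Q_+'/Q=n/z+O(z^{-2})$, and $n\arg z\to\pi F(0)$ along $\Gamma$. The circular arc thus contributes $2\pi iF(0)$ in the limit, and
\begin{equation}\label{single}
M(0)-F(0)=-\frac1\pi\int_\Gamma\im\frac{Q_+'(z)\,dz}{Q(z)} .
\end{equation}
The closed curve $\gamma\cup\bar\gamma$ winds once around the origin. Put
$$
I(z)=\frac1{2\pi i}\oint_{\gamma\cup\bar\gamma}\frac{Q(w)\,dw}{(w-z)^2}.
$$
Then $I=Q_+'$ inside the curve and $I=Q_+'-Q'$ outside. Since $Q'\,dz/Q=dS$ is real along $\Gamma$, we can replace $Q_+'$ by $I$ in (\ref{single}). The substitution $w=\psi(t)$ gives, for $s\in\Omega$ off the imaginary axis,
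\begin{equation}\label{split}
2\pi i\,I(\psi(s))\psi'(s)=\int\frac{d\alpha(t)}{(s-t)^2}+\int L_\Omega(s,t)\,d\alpha(t)+\int K_\Omega(s,t)\,d\bar\alpha(t).
\end{equation}
So $2\pi^2(M(0)-F(0))$ is obtained by multiplying the right side of (\ref{split}) by $d\beta(s)$, taking real parts and integrating. The first term contributes nothing, because $\int e^{-u^2}(s-iu)^{-2}du$ is real for every real $s\neq0$. The other two give $\En_\Omega(\alpha,\beta)$.
\end{proof}

\begin{prop}\label{count}
Let $v(\theta)=\dfrac{\cos2\theta}{2\pi}+\dfrac{\sin^2\theta}4$. Then
\begin{equation}\label{window}
\Big|M(0)-j-\frac12\Big(\frac\theta\pi+\sin^2\frac\theta2\Big)\Big|\leq\frac{v(\theta)}2 .
\end{equation}
\end{prop}

\begin{proof}
We have $4\En_\Omega(\alpha,\beta)=\En_\Omega(\alpha+\beta)-\En_\Omega(\alpha-\beta)$. By Theorem \ref{grunsky} this lies between $-\En_D(\alpha-\beta)$ and $\En_D(\alpha+\beta)$. Therefore
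\begin{equation}\label{polar}
\Big|\En_\Omega(\alpha,\beta)-\tfrac12\En_D(\alpha,\beta)\Big|\leq\tfrac14\big(\En_D(\alpha)+\En_D(\beta)\big).
\end{equation}

To compute $\En_D$, take $N=2$, $n=1$ and the eigenvalues $\tan(\theta/2)$ and $-\cot(\theta/2)$. In this example
$$
Q(w)=\cos\theta+\frac{\sin\theta}2\Big(w-\frac1w\Big),\qquad w_c=i,\qquad F(0)=\frac\theta\pi .
$$
Since $\im Q>0$ on $\C^+$, its domain $\Omega$ is exactly $D$. The compression is uniformly distributed between the two eigenvalues, so $M(0)=\sin^2(\theta/2)$. Lemma \ref{exact} gives
$$
\En_D(\alpha,\beta)=2\pi^2\Big(\sin^2\frac\theta2-\frac\theta\pi\Big).
$$

In the same example, let $s$ tend to $iu$ from the left in (\ref{split}). On this side $I=\frac12\sin\theta$. Using $(x+i\epsilon)^{-2}=-\int_0^\infty ke^{ik(x+i\epsilon)}dk$ we find
$$
\int\frac{d\alpha(t)}{(s-t)^2}\longrightarrow ie^{i\theta}\sqrt\pi\int_0^\infty ke^{iku-k^2/4}\,dk .
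$$
The integral of this limit against $d\alpha(iu)$ is $-\pi e^{2i\theta}$. Also $\im\int_\gamma Q\,dw=-\frac\pi2\sin\theta$, since only the term in $1/w$ contributes. Integrating (\ref{split}) against $\alpha$ now gives
$$
\En_D(\alpha)=\re\Big(\pi i\sin\theta\int_\gamma Q\,dw+\pi e^{2i\theta}\Big)=\frac{\pi^2}2\sin^2\theta+\pi\cos2\theta=2\pi^2v(\theta).
$$

The reflection $s\mapsto i\bar s$ preserves $D$. Hence $L_D(is,it)=-\overline{L_D(s,t)}$ and $K_D(is,it)=\overline{K_D(s,t)}$ for real $s,t$, and so $\En_D(\beta)=\En_D(\alpha)$. Substituting these values in (\ref{polar}) and using Lemma \ref{exact} proves (\ref{window}).
\end{proof}

\noindent Inequality (\ref{window}) places $M(0)$ strictly between $j$ and $j+1$, unless $\theta$ is close to $0$ or $\pi$. The next result shows that $p$ does not vanish in those cases.

\begin{prop}\label{sign}
If $0<\theta\leq\pi/8$ then $(-1)^jp(0)>0$. If $7\pi/8\leq\theta<\pi$ then $(-1)^jp(0)<0$.
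\end{prop}

\begin{proof}
The number $(-1)^jp(0)$ has the sign of the constant term of $Q$, which is $\frac1\pi\im\int_\gamma Q\,dw/w$. We use the coordinate $z=\log w=x+iy$, with $z_c=x_c+iy_c=\log w_c$. Parametrize the two halves of $\gamma$ by $S=S(w_c)-t$, $t\geq0$, and call them $z_\pm(t)$ according to their endpoints $a_\pm$. Integration by parts gives
\begin{equation}\label{chord}
\int_\gamma Q\,\frac{dw}w=e^{i\theta}\int_0^\infty\Big(\big(z_c-z_+(t)\big)+\big(z_-(t)-z_c\big)\Big)e^{-t}dt .
\end{equation}
Put $c=|\cos\theta|\geq0.92$ and $b=\sin\theta\leq0.383$. We will show that along $z_+$ we have $y<y_c$ and
\begin{equation}\label{gain}
\int_0^\infty\big(c(y_c-y)-b|x-x_c|\big)e^{-t}dt>0 .
\end{equation}
The same argument, with $y$ replaced by $\pi-y$, applies to $z_-$. It follows that the imaginary part of (\ref{chord}) has the sign of $\cos\theta$, as required.

\emph{The position of the arc.} By (\ref{factor}), $dS=T\,d\zeta$, where
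$$
\zeta=w-2\re(w_c)\log w-\frac{|w_c|^2}w,\qquad\im\zeta=2|w_c|\big(\cosh(x-x_c)\sin y-y\cos y_c\big).
$$
Along the arc $d\zeta=-dt/T$, so $\im\zeta$ is strictly decreasing. On the line $y=y_c$ the function $\im\zeta$ is smallest at $z_c$. So the arc, which ends at $y=0$, satisfies $y<y_c$ for $t>0$. Moreover,
$$
\big(\cosh(x-x_c)-1\big)\sin y\leq\int_y^{y_c}(u-y)\sin u\,du\leq\frac{\sin y}y\int_y^{y_c}(u-y)u\,du,
$$
because $\sin u/u$ decreases on $(0,\pi)$. In terms of $X=|x-x_c|/y_c$ and $Y=y/y_c\in(0,1)$, this implies
\begin{equation}\label{region}
X^2\leq\frac{(1-Y)^2(2+Y)}{3Y}.
\end{equation}

\emph{The speed of the arc.} The map $s\mapsto e^{i\theta+s^2}$ is a double cover of $\C^+$ by $D$, branched at $0$. In suitable disc coordinates it is $\xi\mapsto\xi^2$. So it multiplies hyperbolic lengths by $\tanh d$, where $d$ is the hyperbolic distance to $0$ in $D$. The curve $e^{i\theta-t}$ has hyperbolic speed $1/b$ in $\C^+$, and hence its lift has speed $(\coth d)/b$ in $D$. The Schwarz--Pick lemma for $\log\psi:D\to\C^+$ gives
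$$
\frac{|z_+'(t)|}y\leq\frac{\coth d}b,\qquad\sinh d\geq\frac XY .
$$
For the second inequality we used that $\operatorname{arsinh}(X/Y)$ is the hyperbolic distance from $z$ to the vertical line through $z_c$. Therefore
\begin{equation}\label{speed}
b\,X\,|X'(t)|\leq Y\sqrt{X^2+Y^2}.
\end{equation}

\emph{Proof of (\ref{gain}).} Put
$$
g=c(1-Y)-bX,\qquad U=\frac b4\max(X^2-1,0).
$$
As a function of $t$, $U$ is bounded, absolutely continuous and zero near $t=0$. So $\int_0^\infty(U'-U)e^{-t}dt=0$, and it is enough to show that $g+U>U'$ almost everywhere.

Suppose $X\leq1$. Then $U=U'=0$ almost everywhere. If $Y\geq2/5$, (\ref{region}) gives $X\leq\sqrt2(1-Y)$. If $Y<2/5$, then $X\leq\frac53(1-Y)$. In both cases $g>0$.

Suppose $X>1$. Then (\ref{region}) gives $Y<0.35$ and
$$
Y^2(X^2+Y^2)\leq\frac4{27}\cdot\frac{2.35}3+0.35^4<0.132 .
$$
By (\ref{speed}), $U'<0.182$. On the other hand,
$$
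g+U=c(1-Y)-b\Big(X-\frac{X^2-1}4\Big)\geq c(1-Y)-b\min\Big(\frac54,\frac{X+1}2\Big).
$$
If $Y\leq1/4$, this is at least $0.69-0.479>0.182$. If $Y>1/4$, then $X\leq\sqrt3(1-Y)$ by (\ref{region}), and so
$$
g+U\geq0.65\Big(c-\frac{\sqrt3}2b\Big)-\frac b2>0.19 .
$$
This proves (\ref{gain}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Case (b) with distinct eigenvalues.} The case $n=N$ is trivial, so let $n<N$. Replacing ${\bf A}$ by ${\bf A}-x$ translates $M$, $F$ and $p$. So $M$ and $F$ are continuous, and both propositions apply at every $x$ outside the spectrum of ${\bf A}$ with $F(x)=j+\theta/\pi\notin\Z$. By continuity, (\ref{window}) holds at every $x$ with $F(x)\notin\Z$.

Put $\delta(\theta)=\theta/\pi-\sin^2(\theta/2)$. Then (\ref{window}) gives $2|M-F|\leq|\delta|+v$, where
$$
v(\theta)=\frac1{2\pi}-\Big(\frac1\pi-\frac14\Big)\sin^2\theta .
$$
This bound is invariant under $\theta\mapsto\pi-\theta$, so let $\theta\leq\pi/2$. There $\delta$ is concave and nonnegative, and its maximum, at $\sin\theta=2/\pi$, is less than $0.1053$. On $[\pi/6,\pi/2]$ we have $v\leq v(\pi/6)<0.1421$. On $[0,\pi/6]$ the function $\delta+v$ increases, since
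$$
(\delta+v)'=\frac1\pi-\frac{\sin\theta}2-\Big(\frac1\pi-\frac14\Big)\sin2\theta\geq0 .
$$
Hence $|M(x)-F(x)|\leq0.124$ when $F(x)\notin\Z$.

Now let $F(x)=j$ be an integer. If $j<n$, choose points $x'<x$ at which $F$ takes non-integer values tending to $j$. Since $M(x)\leq M(x')$, we get $M(x)\leq j+0.124$. If $j=n$ this is trivial. The lower bound is symmetric. This proves the second inequality in (\ref{mainineq}).

For the first, fix $j\in\{0,\dots,n-1\}$ and $0<\eta<1/8$. There are points outside the spectrum of ${\bf A}$ at which $F-j$ lies in $(\eta,\frac18]$, and others at which it lies in $[\frac78,1-\eta)$. By Proposition \ref{sign}, $p$ has opposite signs at these points. So each of the $n$ disjoint intervals $\{j<F<j+1\}$ contains a zero of $p$, and therefore exactly one. Letting $\eta\to1/8$ we obtain
$$
k-\tfrac78\leq F(x_k)\leq k-\tfrac18 .
$$
At $x_k$ we thus have $j=k-1$ and $\pi/8\leq\theta\leq7\pi/8$. In this range $v\leq v(\pi/8)<0.1492$, and $\theta/\pi+\sin^2(\theta/2)$ lies between $0.163$ and $0.837$. By (\ref{window}),
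$$
k-1+\tfrac1{150}\leq M(x_k)\leq k-\tfrac1{150}.
$$
Since $M$ is monotone with values in $[0,n]$, this is the first inequality in (\ref{mainineq}).

\emph{Cases (b) and (a) in general.} The inequalities (\ref{mainineq}) are preserved when the three underlying measures converge weakly. Perturbing the eigenvalues therefore proves (b) for all ${\bf A}$.

Next apply (b) to the $N'\times N'$ matrix $N'({\bf A}\oplus{\bf 0})$, and let $N'\to\infty$ with $n$ fixed. The first $N$ rows of $\sqrt{N'}\,{\bf V}$ converge in distribution to ${\bf H}$. The coefficient of $x^{n-l}$ in $p$ is $(-N')^le_l\binom nl/\binom{N'}l$, which tends to $(-1)^le_l\,n!/(n-l)!$. The $m$-th free cumulant of $\mu$ tends to $n^{m-1}\Tr({\bf A}^m)$. These limits are the data of case (a), which follows.

\emph{Case (c).} Put $q_l=(1-\rho\partial)^l\chi$ for $0\leq l\leq r$. By right continuity it is enough to consider a point $x$ that is neither a zero of some $q_l$ nor an atom of $\mu$. Let $\nu$ be the number of $a_i$ above $x$. Denote by $\widetilde M,\widetilde F,\widetilde Z$ the counting functions of the $r\times r$ matrix ${\bf H}^*(x-{\bf A})^{-1}{\bf H}$, which belongs to case (a). Computing the inertia of
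$$
\begin{pmatrix}{\bf A}-x&{\bf H}\\{\bf H}^*&-\rho^{-1}{\bf I}_r\end{pmatrix}
$$
from its two Schur complements gives $M(x)=\nu+\widetilde M(1/\rho)$. The same identity in the large system limit gives $F(x)=\nu+\widetilde F(1/\rho)$. Here we use that, by (\ref{mp}), the limit law in case (a) has no atom outside the origin.

It remains to prove the identity for $Z$. The zeros of $q_l$ interlace those of $q_{l-1}$ from the right. So $Z(x)-\nu$ is the number of sign changes in $q_0(x),\dots,q_r(x)$. Let $\tilde p_l$ be the expected characteristic polynomial of the leading $l\times l$ block of ${\bf H}^*(x-{\bf A})^{-1}{\bf H}$. Then
$$
q_l(x)=\chi(x)\,\rho^l\,\tilde p_l(1/\rho),\qquad\tilde p_l'=l\,\tilde p_{l-1}.
$$
Since $\tilde p_r$ has only real zeros, Descartes' rule shows that this number of sign changes is $\widetilde Z(1/\rho)$. So (c) follows from (a).

\emph{Case (d).} In (c), take $\rho=r^{-1/2}$, replace ${\bf A}$ by ${\bf A}-\sqrt r$ and let $r\to\infty$. By the central limit theorem ${\bf W}$ converges in distribution to ${\bf A}+{\bf G}$. The polynomials $e^{\sqrt r\,\partial}(1-\partial/\sqrt r)^r\chi$ tend to $e^{-\partial^2/2}\chi$, and the free cumulants tend to those of (d).

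The last assertion of the theorem follows from the first inequality at $x_k$ and to its left.
\end{proof}

\begin{obs}
The first inequality does not follow from the form of $p$ alone. Take $N=n$ and ${\bf A}={\bf I}$ in (a), but let the rows of ${\bf H}$ be independent, uniformly chosen coordinate vectors multiplied by $\sqrt n$. The polynomial $p$ is unchanged, so $Z(0)=n$. However, $M(0)/n\to1-1/e$.
\end{obs}

\noindent We now return to the averages (\ref{avg}). Let $\mathrm{Var}(f)$ denote the total variation of $f$.

\begin{cor}\label{bv}
In each of the cases (a)--(d), for every $f:\R\to\R$ of bounded variation,
$$
\Big|\E\,\Tr f({\bf W})-\sum_{k=1}^nf(x_k)\Big|\leq\mathrm{Var}(f),\qquad
\Big|\E\,\Tr f({\bf W})-n\int f\,d\mu\Big|\leq\frac{\mathrm{Var}(f)}8 .
$$
In case (a) with ${\bf A}\geq0$, the variation may be taken over $[0,\infty)$.
\end{cor}

\begin{proof}
Up to a constant, $f$ is an integral of indicators of open or closed half lines against a signed measure of total variation $\mathrm{Var}(f)$. The bounds (\ref{mainineq}) hold for closed half lines too, by taking left limits. When ${\bf A}\geq0$ in case (a), all three measures are carried by $[0,\infty)$.
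\end{proof}

\noindent For example, $f(x)=(1+x)^{-1}$ shows that the large system formula gives the total MMSE to within $1/8$. If a fixed constellation of $q$ points is sent with equal power on each eigenmode, the rate per mode is an increasing function of the eigenvalue with values in $[0,\log q]$. The formula then gives the total rate to within $\frac18\log q$. Both bounds hold for all numbers of antennas and all ${\bf A}\geq0$. The function $\log(1+x)$ has infinite variation and is not covered.

For indefinite ${\bf A}$ we obtain a rule of signs for the inertia of a random Hermitian form.

\begin{cor}
Let ${\bf A}$ be an $N\times N$ Hermitian matrix and let $1\leq n\leq N$. The expected number of positive eigenvalues of ${\bf H^*AH}$ differs by less than one from the number of sign changes in $1,-e_1,e_2,\dots,(-1)^ne_n$.
\end{cor}

\begin{proof}
These are the signs of the coefficients of $p$, which has only real zeros. By Descartes' rule the number of sign changes is $Z(0)$.
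\end{proof}

\noindent The smallest example shows how much room is left in the constants. Take $N=n=1$ and ${\bf A}=1$ in case (a). Then $M(x)=e^{-x}$ for $x\geq0$, $p(x)=x-1$, and $\mu$ has density $\frac1{2\pi}\sqrt{(4-t)/t}$ on $[0,4]$. Hence $\sup|M-Z|=1-1/e$, and
$$
M(\tfrac19)-F(\tfrac19)\geq\frac{\sqrt{35}}{9\pi}-\big(1-e^{-1/9}\big)>0.104 .
$$
So the best constant in the second inequality of (\ref{mainineq}) lies between $0.104$ and $0.124$.

\section{Conclusion}

\noindent For complex Wishart matrices with an arbitrary Hermitian weight, and for three related ensembles, the zeros of the expected characteristic polynomial separate the quantiles of the mean spectrum. The large system law counts eigenvalues, on average, to within one eighth. The proof uses the fact that a single rational function encodes the ensemble. It does not cover real entries, general correlation on both sides of ${\bf H}$, or ${\bf A}+{\bf UBU^*}$ with two arbitrary spectra. We do not know whether the separation holds in those cases.

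\end{document}
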